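# Identification of the Loss Function and the Ambiguity Set in Distributionally Robust Shortfall Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributionally robust shortfall risk (DRSR) measure is built from a convex loss function and an ambiguity set. We ask whether the two can be recovered from its values on all bounded positions. We show that the closed convex hull of the ambiguity set is determined apart from one parameter: a kink of the loss function at the acceptance threshold can be traded for a density ratio enlargement of the set. With the kink removed and the scale fixed, the loss function is determined on the range where it affects the risk measure, provided two events have different upper probabilities in $(0,1)$. We also classify all remaining ambiguity sets. Some of them, including a $\chi^2$-ball on three points, leave a one-parameter family of loss functions indistinguishable. Finally, if two DRSR measures differ by at most $\varepsilon$ on the unit ball and their loss functions have slopes in $[1,L]$, then their ambiguity sets agree, up to enlargement, within $O(1/\log(1/\varepsilon))$. A curvature bound improves this to $O(\sqrt\varepsilon)$. Both orders are sharp.

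**keywords** DRSR, identification, ambiguity set, density ratio class, coherence, inverse stability

## 1 Introduction

A capital requirement may be high because an institution dislikes large losses or because it doubts its probabilistic model. Robust risk measures assign these two reasons to separate inputs.

Let $(\Omega,\mathscr F)$ be a measurable space and $L^\infty$ the space of bounded measurable functions on it. Let $l:\mathbb R\to\mathbb R$ be convex, nondecreasing and non-constant, let $\lambda$ be interior to its range, and let $\mathcal P$ be a nonempty set of probability measures. The DRSR of a position $Z\in L^\infty$ is

$$\mathrm{SR}^{\mathcal P}_{l,\lambda}(Z):=\inf\Big\{t\in\mathbb R:\ \sup_{P\in\mathcal P}\mathbb E_P[l(-Z-t)]\le\lambda\Big\}.\tag{1.1}$$

For a singleton $\mathcal P$ this is the shortfall risk (SR) of Föllmer and Schied [8]. Guo and Xu [10] studied (1.1) for moment sets, $\phi$-divergence balls, Kantorovich balls and mixtures. They noted that it is coherent when $l$ has two linear pieces meeting at level $\lambda$. They also bounded the error of its optimized value linearly by the error of the ambiguity set.

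This paper concerns the inverse question: *does the risk measure determine $l$ and $\mathcal P$?* The answer decides whether capital figures can reveal how much of a requirement is due to model uncertainty.

Some indeterminacy is unavoidable. For a fair coin, the SR with $l(z)=\max\{2z,z\}$ and $\lambda=0$ equals the worst expected loss over all coins with bias in $[1/3,2/3]$. This is an instance of the dual representation of expectiles by Bellini et al. [3], whose dual sets are the density ratio classes of DeRobertis and Hartigan [7]. The question is what else can happen.

Uniqueness theorems for maxmin expected utility [5, 9] recover the utility and the priors from an entire preference order. They do not apply here, since (1.1) records only one sublevel set of the worst-case expected loss. The closest results we know assume a given reference probability. Weber [14] characterized coherent SR, and Mao and Cai [12] treated coherence under distorted probabilities. For the related equivalent utility principle under distorted probabilities, Chudziak [6] showed that three-valued risks determine the principle, whereas two-valued risks need not. Zhang et al. [15] study adaptive elicitation of distortion-based shortfall. Here the ambiguity set is unknown and arbitrary.

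The contributions are as follows.

- We show that the trade in the coin example is the only source of indeterminacy of the closed convex hull of $\mathcal P$ (Theorem 2.1).
- We determine, for every ambiguity set, which loss functions give the same DRSR (Lemma 3.1 and Theorems 3.1 and 3.2). The coherence condition in [10] turns out to be necessary unless all upper probabilities are 0 or 1 (Corollary 3.1).
- For loss functions with slopes in $[1,L]$, we derive error bounds of sharp order for recovering the ambiguity set (Theorems 4.1 and 4.2). The error is logarithmic in general. For ordinary SR with a distribution spread over three events it is linear (Proposition 4.1).
- We give conditions on the four kinds of ambiguity sets in [10] under which the free parameter disappears (Section 5).

Throughout, $\mathcal P$ is fixed on $\Omega$, and the risk measure is observed on all of $L^\infty$ or, in Section 4, on its unit ball. We make no claim about observations restricted to linear portfolios, or about ambiguity placed around the law of each position as in [2]. We write $\|\cdot\|$ for the supremum norm, $z_\pm:=\max\{\pm z,0\}$, and $\mathbb 1_A$ for the indicator of $A$.

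## 2 Properties of DRSR and identification of the ambiguity set

There is exactly one $z_0$ with $l(z_0)=\lambda$, and it is revealed by $\mathrm{SR}^{\mathcal P}_{l,\lambda}(0)=-z_0$. Replacing $l$ by $l(z_0+\cdot)-\lambda$ and $\lambda$ by $0$ only adds $z_0$ to the risk measure. From now on, therefore, a *loss function* is a convex nondecreasing $l$ with $l(0)=0$ and $l<0$ on $(-\infty,0)$. A *model* is a pair $(l,\mathcal P)$. We work with the loss $Y=-Z$ and put

$$U_{\mathcal P}(X):=\sup_{P\in\mathcal P}\mathbb E_P[X],\quad C(\mathcal P):=\{X:U_{\mathcal P}(X)\le0\},\quad \rho_{l,\mathcal P}(Y):=\inf\{t:l(Y-t)\in C(\mathcal P)\}.$$

The set $C(\mathcal P)$ is a closed convex cone, and it contains every function lying below one of its members. By continuity, $\rho_{l,\mathcal P}(Y)\le t$ if and only if $l(Y-t)\in C(\mathcal P)$. So two models give the same DRSR exactly when they have the same *acceptable* losses, namely those with $l(Y)\in C(\mathcal P)$. Moreover, $t=\rho_{l,\mathcal P}(Y)$ satisfies $|t|\le\|Y\|$ and $U_{\mathcal P}(l(Y-t))=0$.

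We write $\mathcal P\simeq\mathcal Q$ if $U_{\mathcal P}=U_{\mathcal Q}$, or equivalently $C(\mathcal P)=C(\mathcal Q)$. This means that the two sets have the same closed convex hull in the topology induced by $L^\infty$.

For $\kappa\ge1$ let $k_\kappa(z):=\kappa z_+-z_-$, and define the *enlargement*

$$\mathcal P^\kappa:=\big\{wP/\mathbb E_P[w]:\ P\in\mathcal P,\ w\in L^\infty,\ 1\le w\le\kappa\big\}.$$

A loss function has $0<l'_-(0)\le l'_+(0)$, and we call $\kappa(l):=l'_+(0)/l'_-(0)$ its *kink*. Let $l^\circ$ equal $l/l'_+(0)$ on $[0,\infty)$ and $l/l'_-(0)$ on $(-\infty,0]$. Then $l^\circ$ is a loss function with derivative $1$ at the origin. We call such loss functions *normalized*.

**Proposition 2.1** *The following assertions hold.*

*(i) $X\in C(\mathcal P^\kappa)$ if and only if $k_\kappa(X)\in C(\mathcal P)$.*

*(ii) With $\kappa=\kappa(l)$, we have $\rho_{l,\mathcal P}=\rho_{l^\circ,\mathcal P^\kappa}$ and $\lim_{s\downarrow0}\rho_{l,\mathcal P}(sY)/s=U_{\mathcal P^\kappa}(Y)$.*

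**Proof.** Part (i) follows from $\max_{1\le w\le\kappa}\mathbb E_P[wX]=\mathbb E_P[k_\kappa(X)]$, as in [3].

Part (ii). The first identity follows from (i) and $l=l'_-(0)\,k_\kappa\circ l^\circ$. Since $l^\circ(sz)/s\to z$ uniformly on bounded sets,

$$U_{\mathcal P^\kappa}\big(l^\circ(sY-st)\big)/s\to U_{\mathcal P^\kappa}(Y)-t.$$

Thus $\rho_{l,\mathcal P}(sY)/s$ is eventually at most $t$ if $t>U_{\mathcal P^\kappa}(Y)$, and eventually larger than $t$ if $t<U_{\mathcal P^\kappa}(Y)$. □

**Theorem 2.1** *Let $(l_1,\mathcal P_1)$ and $(l_2,\mathcal P_2)$ be models with kinks $\kappa_1\ge\kappa_2$, and let $\mathcal P:=\mathcal P_1^{\kappa_1}$. They give the same DRSR if and only if*

$$\mathcal P_2\simeq\mathcal P_1^{\kappa_1/\kappa_2}\quad\text{and}\quad\rho_{l_1^\circ,\mathcal P}=\rho_{l_2^\circ,\mathcal P}.$$

**Proof.** By Proposition 2.1 (ii), equality of the risk measures forces $\mathcal P_1^{\kappa_1}\simeq\mathcal P_2^{\kappa_2}$. We have $k_{\kappa_1}=k_{\kappa_1/\kappa_2}\circ k_{\kappa_2}$, and $k_{\kappa_2}$ is a bijection. By Proposition 2.1 (i), this relation is therefore equivalent to the first condition. When it holds, the two risk measures are $\rho_{l_1^\circ,\mathcal P}$ and $\rho_{l_2^\circ,\mathcal P}$. □

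**Remark 2.1** It follows that $\rho_{l,\mathcal P}$ is an ordinary SR under a distribution $P$, for some loss function, exactly when $\mathcal P\simeq\{P\}^\kappa$ for some $\kappa\ge1$. Indeed, the other alternative $\mathcal P^\kappa\simeq\{P\}$ forces $\mathcal P=\{P\}$.

## 3 Identification of the loss function

It remains to compare two normalized loss functions $l_1,l_2$ under a common ambiguity set $\mathcal P$. Write $U$ and $C$ for $U_{\mathcal P}$ and $C(\mathcal P)$. Let $v(A):=U(\mathbb 1_A)$ be the upper probability, and define the set of *odds*

$$\mathcal O:=\Big\{\frac{v(A)}{1-v(A)}:\ A\in\mathscr F,\ 0<v(A)<1\Big\}.$$

Passing to $\mathcal P^\kappa$ multiplies all odds by $\kappa$, so their number is unchanged. We shall use

$$U(a\mathbb 1_A+b\mathbb 1_{A^c})=v(A)a+(1-v(A))b\qquad(a\ge b).\tag{3.1}$$

For a loss function $l$, put $B:=-\inf l\in(0,\infty]$ and

$$\bar z:=\sup\{z:\ \alpha\,l(z)<B\text{ for some }\alpha\in\mathcal O\},$$

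with $\bar z:=0$ if $\mathcal O=\emptyset$. We write $B_i,\bar z_i$ when $l=l_i$. Losses above $\bar z$ can never be compensated, as the next lemma shows.

**Lemma 3.1** *$Y$ is acceptable if and only if $v(Y>\bar z)=0$ and $\min\{Y,\bar z\}$ is acceptable. Consequently, loss functions that agree on $(-\infty,\bar z_1)$ give the same DRSR. If $\mathcal O=\emptyset$, all loss functions give the same DRSR.*

**Proof.** If $v(Y>\bar z)=0$, then $Y=\min\{Y,\bar z\}$ almost surely under every $P\in\mathcal P$. Otherwise $A:=\{Y>a\}$ has $v(A)>0$ for some $a>\bar z$. Either $v(A)=1$, or the odds $\alpha$ of $A$ satisfy $\alpha l(a)>B$. In both cases (3.1) gives $U(l(Y))>0$. The consequences hold because loss functions that agree on $(-\infty,\bar z_1)$ have the same $\bar z$, and $\min\{Y,0\}$ is always acceptable. □

A *rescaling* is a continuous strictly increasing $T:[0,\infty)\to[0,\infty)$ with $T(0)=0$. Given $\alpha\in\mathcal O$, we extend it to $\mathbb R$ by

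$$\hat T(x):=T(x)\ \ (x\ge0),\qquad\hat T(x):=-\alpha T(-x/\alpha)\ \ (x<0).$$

**Lemma 3.2** *Suppose $\rho_{l_1,\mathcal P}=\rho_{l_2,\mathcal P}$, and let $T:=l_2\circ l_1^{-1}$ on $[0,\infty)$. Then $l_2=\hat T\circ l_1$ on $\mathbb R$, for each choice of $\alpha\in\mathcal O$.*

**Proof.** Let $A$ have odds $\alpha$, and fix $b<0$. By (3.1), the largest $a$ for which $a\mathbb 1_A+b\mathbb 1_{A^c}$ is acceptable solves $\alpha l_i(a)=-l_i(b)$, for both $i=1$ and $i=2$. Hence $-l_2(b)/\alpha=T(-l_1(b)/\alpha)$. □

Since $l_1,l_2$ are convex and normalized, this $T$ is locally bi-Lipschitz and is differentiable off a countable set. Both $T(m)/m$ and $T'(m)$ tend to $1$ as $m\downarrow0$.

### 3.1 Ambiguity sets with at least two odds

**Theorem 3.1** *Suppose $\mathcal O$ has at least two elements. Two normalized loss functions give the same DRSR if and only if they agree on $(-\infty,\bar z_1)$.*

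**Proof.** Sufficiency is Lemma 3.1. For necessity, let $\alpha<\alpha'$ be odds. Lemma 3.2 gives $\alpha T(u/\alpha)=\alpha'T(u/\alpha')$ for $0<u<B_1$. So $G(m):=T(m)/m$ satisfies $G(m)=G(m\alpha/\alpha')$ for $0<m<B_1/\alpha$. Iterating yields $G(m)=G(0+)=1$. As the pair of odds was arbitrary, $T$ is the identity on $[0,B_1/\alpha)$ for every $\alpha\in\mathcal O$. Lemma 3.2 and continuity complete the proof. □

The characterization of coherence needs only one value of the odds.

**Corollary 3.1** *A DRSR $\rho_{l,\mathcal P}$ is coherent if and only if $\mathcal O=\emptyset$ or $l$ is a positive multiple of some $k_\kappa$.*

**Proof.** In either case the DRSR is an upper expectation, by Lemma 3.1 or Proposition 2.1. Conversely, let it be coherent with $\mathcal O\ne\emptyset$. By Proposition 2.1 (ii), $l^\circ$ and the identity give the same DRSR under $\mathcal P^{\kappa(l)}$. Lemma 3.2 then gives $l^\circ(-\alpha z)=-\alpha l^\circ(z)$ for all $z\ge0$ and some $\alpha>0$. The left side is convex and the right side is concave, so $l^\circ$ is the identity. □

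### 3.2 Ambiguity sets with a single value of the odds

We now assume $\mathcal O=\{\alpha\}$. We say that $\mathcal P$ *admits* a rescaling $T$ if $X\in C\iff\hat T(X)\in C$ for all $X\in L^\infty$. We call $\mathcal P$ *ordinal* if it admits every rescaling. It is *of type $\gamma$*, where $\gamma>0$, if it is not ordinal but admits

$$T_{\gamma,c}(m):=m(1+cm^\gamma)^{-1/\gamma}\qquad\text{for all }c\ge0.$$

This map adds $c$ to $m^{-\gamma}$. Section 5 shows that both kinds of set occur.

**Theorem 3.2** *Let $\mathcal O=\{\alpha\}$. Two normalized loss functions give the same DRSR if and only if the applicable condition below holds.*

*(i) If $\mathcal P$ is ordinal: $l_2=\hat T\circ l_1$ for some rescaling $T$.*

*(ii) If $\mathcal P$ is of type $\gamma$, in which case $\gamma$ is unique: after exchanging the indices if necessary, $l_2=\hat T_{\gamma,c}\circ l_1$ on $(-\infty,\bar z_1)$ for some $c\ge0$.*

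*(iii) Otherwise: $l_1=l_2$ on $(-\infty,\bar z_1)$.*

These cases resemble the ordinal, interval and ratio scales of measurement theory; see Alper [1]. Here, however, the map of Lemma 3.2 is known to preserve only part of $C$, so we argue infinitesimally.

Given a finite measurable partition of $\Omega$, identify the functions that are constant on its $n$ cells with $\mathbb R^n$. A *contact* is a pair $(x,p)$ in which $x\in C\cap\mathbb R^n$ has no zero coordinate and $p$ is an outer normal to $C\cap\mathbb R^n$ at $x$. Since $C$ is a cone, $p^Tx=0$. The *levels* of $x$ are

$$y_i:=\log x_i\ \ (x_i>0),\qquad y_i:=\log(-x_i/\alpha)\ \ (x_i<0).$$

To the contact we attach the signed measure $\mu:=\sum_ip_ix_i\delta_{y_i}$ and its transform $\hat\mu(\gamma):=\int e^{\gamma y}\mu(dy)$. Let $\mathcal M$ be the set of all these measures, over all partitions. Scaling $x$ and $p$ shows that $\mathcal M$ is translation invariant. If $\mu\ne0$, the *gap* of the contact is $\max_iy_i-\max\operatorname{supp}\mu$.

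**Lemma 3.3** *The following assertions hold.*

*(i) If $\mathcal M=\{0\}$, then $\mathcal P$ is ordinal.*

*(ii) For $\gamma>0$, $\mathcal P$ admits all $T_{\gamma,c}$ with $c\ge0$ if and only if $\hat\mu(\gamma)=0$ for all $\mu\in\mathcal M$.*

*(iii) If $\mathcal M\ne\{0\}$, the functions $\hat\mu$ have at most one common zero with positive real part. It is real, and it is not a multiple zero of all of them.*

*(iv) If $\mathcal M\ne\{0\}$, the infimum of the gaps is zero.*

**Proof.** We use the following form of the flow invariance theorem [4]. Let $D\subset\mathbb R^n$ be closed and convex, and let $V$ be a smooth vector field on an open set $G$. If $V(x)$ is orthogonal to all normals of $D$ at each $x\in D\cap G$, then a trajectory in $G$ that meets $D$ stays in $D$ in both time directions.

For a smooth real function $\psi$, let $V_\psi(x):=(x_i\psi(y_i))_i$ on each open orthant. Its flow moves each level according to $\dot y=\psi(y)$. At a contact, $p^TV_\psi(x)=\int\psi\,d\mu$. Let $W$ be the space of smooth complex functions annihilated by all of $\mathcal M$. For real $\psi\in W$, the flow of $V_\psi$ preserves $C$.

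Every $X\in L^\infty$ is a uniform limit from below of simple functions without zeros. Hence it suffices to test admissibility of a rescaling on such functions.

Part (i). All compactly supported smooth functions lie in $W$. Finitely many of their flows carry any finite increasing sequence of levels to any other of the same length. So every rescaling is admitted.

Part (ii). For $\psi(y)=-e^{\gamma y}$, the flow of $V_\psi$ at time $c/\gamma$ is $\hat T_{\gamma,c}$. This proves sufficiency. Conversely, if these maps are admitted, the trajectory through a contact point stays in $C$ for small times of either sign. Hence $p^TV_\psi(x)=0$.

Part (iii). Let $\psi,\chi\in W$ be real, and put $[\psi,\chi]:=\psi\chi'-\chi\psi'$. The commutator of the two flows at time $\tau$ sends a contact point $x$ to $x+\tau^2V_{[\psi,\chi]}(x)+o(\tau^2)$, which lies in $C$. Thus $p^TV_{[\psi,\chi]}(x)\le0$, and exchanging $\psi$ and $\chi$ gives equality. By bilinearity, $W$ is closed under the bracket. Now

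$$[e^{\gamma y},e^{\gamma'y}]=(\gamma'-\gamma)e^{(\gamma+\gamma')y},\qquad[e^{\gamma y},ye^{\gamma y}]=e^{2\gamma y}.$$

Suppose $\gamma\ne\gamma'$ are common zeros with $0<\operatorname{Re}\gamma\le\operatorname{Re}\gamma'$. Then all $\gamma'+j\gamma$, $j\ge1$, are common zeros. This is impossible, because for $\mu\ne0$ the highest atom dominates $\hat\mu$ when the real part is large. So there is at most one such zero, and it is real by conjugation. If it were a common multiple zero, $2\gamma$ would be a second one.

Part (iv). Suppose the infimum is $d_*>0$. Choose a contact $(x,p)$ with gap $d<3d_*/2$, scaled so that its highest level is $0$. Put $a:=-2d_*/3$. Take a bounded smooth $\psi$ that vanishes on $(-\infty,a]$ and is negative elsewhere. Let $G$ be the part of the orthant of $x$ where all levels are below $d_*/3$.

Every contact in $G$ has its measure supported below $a$. So the forward flow $\Phi_\tau$ of $V_\psi$, which stays in $G$, preserves both $C$ and its complement. Therefore $(\Phi_\tau(x),D\Phi_\tau(x)^{-T}p)$ is a contact. The flow acts coordinatewise and fixes levels below $a$, so the new measure still has an atom at $-d$. The highest level tends to $a$ as $\tau\to\infty$. Since $a+d<d_*$, the gap eventually falls below $d_*$, a contradiction. □

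**Proof of Theorem 3.2.** Part (i) follows from Lemma 3.2 and the definition. In (ii) and (iii), the stated relation gives $\bar z_1=\bar z_2$, and sufficiency follows from Lemma 3.1.

For necessity, suppose $\mathcal P$ is not ordinal. By Lemma 3.3, $\mathcal M\ne\{0\}$ and $\mathcal P$ has at most one type. Let $T$ be as in Lemma 3.2 and set

$$\psi(y):=\frac{T(e^y)}{e^yT'(e^y)}-1.$$

This function is defined off a countable set, is locally bounded, and tends to $0$ at $-\infty$.

*Step 1. Linear equations for $\psi$.* A simple function $x$ with values above $-B_1$ has the form $l_1(Y)$. So $x\in C$ if and only if $\hat T(x)\in C$. Take a contact $(x,p)$ whose levels are all below $\log(B_1/\alpha)$. The curve $\tau\mapsto\hat T^{-1}(\tau\hat T(x))$ lies in $C$ for $\tau$ near $1$. If $\psi$ is defined at all the levels, the velocity of this curve at $\tau=1$ is $(x_i(1+\psi(y_i)))_i$, which must be orthogonal to $p$. Applying this to $e^sx$ gives

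$$\int\psi(y+s)\,\mu(dy)=0\quad\text{for almost all }s\le0.\tag{3.2}$$

Fix $y^*<\log(B_1/\alpha)$. Every member of $\mathcal M$ has a translate that is supported in $(-\infty,y^*]$ and satisfies (3.2). By Lemma 3.3 (iv), one such measure $\mu_0$ has an atom at $y^*$. To ease notation, we move the origin of the $y$-axis to $y^*$ in Steps 2 and 3.

*Step 2. Poles.* We use the transform method for mean periodic functions [11]. Let $F(\gamma):=\int_{-\infty}^0\psi(y)e^{-\gamma y}dy$ for $\operatorname{Re}\gamma<0$. Multiplying (3.2) by $e^{-\gamma s}$ and integrating over $s\le0$, we get

$$\hat\mu(\gamma)F(\gamma)=\int\Big(\int_y^0\psi(u)e^{\gamma(y-u)}du\Big)\mu(dy).\tag{3.3}$$

The right side is entire and is bounded on $\operatorname{Re}\gamma\ge-1$. So $F$ extends meromorphically to $\mathbb C$, and each pole is a zero of every $\hat\mu$ of at least the same order. Since $\psi(-\infty)=0$, we have $F(\gamma)=o(1/|\operatorname{Re}\gamma|)$ as $\operatorname{Re}\gamma\uparrow0$. Hence no pole lies on the imaginary axis.

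By Lemma 3.3 (iii), $F$ has at most one pole, and such a pole is simple and located at a real $\gamma_0>0$. The transform of $e^{\gamma_0y}$ is $1/(\gamma_0-\gamma)$. Thus, for a suitable real $c$, the function $\psi_1:=\psi-ce^{\gamma_0y}$ satisfies (3.2) and has an entire transform $F_1$. If there is no pole, we take $c=0$.

*Step 3. $F_1$ vanishes.* The function $F_1$ is bounded on $\operatorname{Re}\gamma\le-1$. Since $\mu_0$ has an atom at $0$, $|\hat\mu_0|$ is bounded away from zero on some half-plane $\operatorname{Re}\gamma\ge R$. By (3.3) for $\psi_1$, $F_1$ is bounded there too.

Choose a horizontal segment across the remaining strip on which $\hat\mu_0$ has no zero. By Dirichlet's approximation theorem, there are $\tau_j\to\infty$ with $e^{i\tau_jy}\to1$ for all $y\in\operatorname{supp}\mu_0$. For large $j$, $|\hat\mu_0|$ therefore has a uniform positive lower bound on the translates of the segment by $\pm i\tau_j$. By (3.3) and the maximum principle, $F_1$ is bounded on the strip. Liouville's theorem and $F_1(-\infty)=0$ give $F_1=0$, so $\psi_1=0$ almost everywhere on $(-\infty,0]$.

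*Step 4. Conclusion.* Return to the original origin, which only rescales $c$. Since $y^*$ was arbitrary,

$$T(m)/(mT'(m))=1+cm^{\gamma_0}\quad\text{for almost all }m\in(0,B_1/\alpha).$$

Integrating, with $T(m)/m\to1$, gives $T=T_{\gamma_0,c}$ on this interval. If $c\ne0$, then $\gamma_0$ is a common zero, so $\mathcal P$ is of type $\gamma_0$. If $c<0$, we exchange the indices, since $T^{-1}=T_{\gamma_0,-c}$ on $[0,B_2/\alpha)$. Lemma 3.2 now yields (ii) and (iii). □

## 4 Approximate identification of the ambiguity set

Risk figures are known only to finite precision, so we turn to a quantitative version of Theorem 2.1. For two models with risk measures $\rho_1,\rho_2$, let

$$\Delta:=\sup_{\|Y\|\le1}|\rho_1(Y)-\rho_2(Y)|,\qquad\mathbb H(\mathcal P,\mathcal Q):=\sup_{\|X\|\le1}|U_{\mathcal P}(X)-U_{\mathcal Q}(X)|.$$

The second quantity is the Hausdorff distance in variation norm between the closed convex hulls, taken in the dual of $L^\infty$ with its weak* topology. Since enlargement cannot be detected, we measure the error by

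$$\mathsf d(\mathcal P_1,\mathcal P_2):=\inf_{\kappa\ge1}\min\{\mathbb H(\mathcal P_1^\kappa,\mathcal P_2),\ \mathbb H(\mathcal P_1,\mathcal P_2^\kappa)\}.$$

**Assumption 4.1** *The one-sided derivatives of each loss function satisfy:*

*(a) $1\le l'\le L$ on $[-2,2]$;*

*(b) $|l'(z)-l'_\pm(0)|\le K|z|$ for $0<\pm z\le2$.*

Condition (b) permits a kink at the origin.

**Theorem 4.1 (Error bounds)** *Let $\Delta\le\varepsilon$, where $0<\varepsilon<1$. Under Assumption 4.1 (a),*

$$\mathsf d(\mathcal P_1,\mathcal P_2)\le\frac{16L^2}{\log(1/\varepsilon)}.$$

*If (b) holds as well, then $\mathsf d(\mathcal P_1,\mathcal P_2)\le4L(1+4K)\sqrt\varepsilon$.*

**Proof.** We first show that

$$\mathbb H(\mathcal P,\mathcal Q)\le2\kappa\,\mathbb H(\mathcal P^\kappa,\mathcal Q^\kappa).\tag{4.1}$$

Let $\eta:=\mathbb H(\mathcal P^\kappa,\mathcal Q^\kappa)$ and $\|X\|\le1$. Then $Y:=k_\kappa^{-1}(X-U_{\mathcal P}(X))$ lies in $C(\mathcal P^\kappa)$ and has norm at most $2$. So $Y-2\eta\in C(\mathcal Q^\kappa)$, that is, $k_\kappa(Y-2\eta)\in C(\mathcal Q)$. As $k_\kappa(Y-2\eta)\ge X-U_{\mathcal P}(X)-2\kappa\eta$, we get $U_{\mathcal Q}(X)\le U_{\mathcal P}(X)+2\kappa\eta$. Symmetry gives (4.1).

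Now fix $s\in(0,1]$. Let $m_i$ be linear on each half-line and agree with $l_i$ at $0$ and $\pm s$. Its slopes and its kink $\kappa_i$ lie in $[1,L]$. For $0\le z\le s$,

$$m_i(z)-l_i(z)=\int_{(0,s)}\frac{\min\{z,u\}(s-\max\{z,u\})}{s}\,l_i''(du),$$

and similarly on the left. Hence $|m_i-l_i|\le s\,e_i(s)$ on $[-s,s]$, where

$$e_i(s):=\frac1s\int_{(-s,s)}|u|\,l_i''(du).$$

Let $\|Y\|\le s/2$. The function $t\mapsto U_{\mathcal P_i}(m_i(Y-t))$ decreases at rate at least $1$ and vanishes at $U_{\mathcal P_i^{\kappa_i}}(Y)$. At $t=\rho_i(Y)$ its absolute value is at most $s\,e_i(s)$. So these two values of $t$ differ by at most $s\,e_i(s)$. By homogeneity,

$$\mathbb H(\mathcal P_1^{\kappa_1},\mathcal P_2^{\kappa_2})\le2\big(\varepsilon/s+e_1(s)+e_2(s)\big).$$

Applying (4.1) with $\kappa=\min\{\kappa_1,\kappa_2\}$, we obtain

$$\mathsf d(\mathcal P_1,\mathcal P_2)\le4L\big(\varepsilon/s+e_1(s)+e_2(s)\big).\tag{4.2}$$

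By Fubini's theorem, $\int_0^1e_i(s)\,ds/s\le L-1$. So some $s\in[\sqrt\varepsilon,1]$ has $e_1(s)+e_2(s)\le4(L-1)/\log(1/\varepsilon)$. Together with $\sqrt\varepsilon\le1/\log(1/\varepsilon)$, this gives the first bound. Under (b), $e_i(s)\le2Ks$, and we take $s=\sqrt\varepsilon$ in (4.2). □

Neither order can be improved, even among risk measures that are law invariant under a known distribution.

**Theorem 4.2 (Sharpness)** *Let $P_0$ be a probability measure on $(\Omega,\mathscr F)$ that has events of probabilities $1/4$ and $1/8$. For every sufficiently small $\varepsilon>0$ there are two pairs of models, with risk measures law invariant under $P_0$ and with $\Delta\le\varepsilon$, such that:*

*(i) the first pair satisfies Assumption 4.1 (a) with $L=4$ and has $\mathsf d\ge1/(20\log(1/\varepsilon))$;*

*(ii) the second pair satisfies (a) and (b) with $L=4$ and $K=12$, and has $\mathsf d\ge\sqrt\varepsilon/100$.*

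**Proof.** We construct two convex functions and let them exchange roles, one serving as the loss function while the other generates the ambiguity set.

*Step 1. The models.* Let $0<\delta\le1/100$, $\beta:=1+\delta$ and $e^{-1/\delta}\le s\le\delta$. Put

$$f_0(z):=s(z_+/s)^\beta-z_-,\qquad g_0(z):=z_+-s(z_-/s)^{1/\beta}.$$

Direct substitution shows that

$$g_0(\theta^\beta f_0(z))=f_0(\theta g_0(z))\qquad(\theta>0).\tag{4.3}$$

The functions $f(z):=\max\{z,f_0(z)\}$ and $g(z):=\max\{z,g_0(z)\}$ are convex loss functions. They equal the identity on $[-s,s]$, and equal $f_0$ and $g_0$ elsewhere. Since $u-u^\beta\le\delta$ on $[0,1]$,

$$\varphi(z-\delta s)\le\varphi_0(z)\le\varphi(z)\qquad\text{for }\varphi\in\{f,g\}.\tag{4.4}$$

For $|z|\ge s$, both $f'(z)$ and $1/g'(z)$ lie between $1$ and $\beta(|z|/s)^\delta$. This bound is below $4$ on $[-3,3]$, and it is at most $1+3|z|$ if $s=\delta$. So $f$ and $4g$ satisfy (a) with $L=4$. When $s=\delta$, they also satisfy (b) with $K=12$.

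For $\varphi\in\{f,g\}$ let

$$D_\varphi:=\big\{X:\ \mathbb E_{P_0}[(1+\varphi(\theta X))_+]<\tfrac12\text{ for some }\theta>0\big\}.$$

This is a convex cone, and $U_\varphi(X):=\inf\{t:X-t\in D_\varphi\}$ is monotone, sublinear, cash additive and law invariant. By the Hahn–Banach theorem, $U_\varphi$ is the upper expectation of the set $\mathcal P_\varphi$ of finitely additive probabilities that it dominates. These are countably additive, because $U_\varphi(\mathbb 1_A)\to0$ as $P_0(A)\to0$. Our models are $(f,\mathcal P_g)$ and $(4g,\mathcal P_f)$. The factor $4$ does not affect the risk measure.

*Step 2. The risk measures are close.* Let $(l,\varphi)$ be $(f,g)$ or $(g,f)$, and let $\|Y\|\le1$. For $t$ slightly above $\rho_{l,\mathcal P_\varphi}(Y)$, we have $\|Y-t\|\le5/2$, and $l(Y-t)\in D_\varphi$ with some $\theta$. Since $l$ and $\varphi$ dominate the identity, $\theta>1/5$.

Let $\theta'\in\{\theta^{1/\beta},\theta^\beta\}$ be the partner of $\theta$ in (4.3). Then $\theta'>1/6$. For $|z|\le5/2$, the slope bound and (4.4) give $\varphi(z-25\delta s)\le\varphi_0(z)-6\delta s$. Therefore

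$$l\big(\theta'\varphi(z-25\delta s)\big)\le l_0(\theta'\varphi_0(z))=\varphi_0(\theta l_0(z))\le\varphi(\theta l(z)).$$

So $Y-t-25\delta s$ is acceptable in the other model. This proves $\Delta\le25\delta s$.

*Step 3. The ambiguity sets are not close.* Let $P_0(A)=\pi\in\{1/4,1/8\}$ and $X=a\mathbb 1_A-\mathbb 1_{A^c}$ with $a>0$. Put $w:=-\varphi(-\theta)$. In testing whether $X\in D_\varphi$ we may assume $w\le1$, and the test then reads

$$\pi\varphi(\theta a)<(1-\pi)w-\tfrac12.$$

This forces $w>1/2$. Let $\theta_1$ be the value of $\theta$ for which $w=1$. It is $1$ for $f$ and $s^{-\delta}$ for $g$. In both cases $\varphi(\theta a)\ge w^\beta\varphi(\theta_1a)$. Since $((1-\pi)w-\frac12)/w^\beta$ increases on $(0,1]$, we conclude that

$$X\in D_\varphi\iff\varphi(\theta_1a)<N,\qquad N:=\frac1{2\pi}-1\in\{1,3\}.$$

By (3.1), the odds of $A$ are $s^{-\delta}/N$ under $\mathcal P_g$ and $(s^{-\delta}/N)^{1/\beta}$ under $\mathcal P_f$. The ratio of the odds of the two events is thus $3$ for one set and $3^{1/\beta}$ for the other. Enlargement does not change this ratio.

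All four upper probabilities lie in $[1/4,3/4]$, and $\log(v/(1-v))$ is $10$-Lipschitz on $[1/8,7/8]$. So if an enlargement of one set is within $\eta\le1/8$ of the other, then $20\eta\ge(1-1/\beta)\log3\ge\delta$. Hence $\mathsf d\ge\delta/20$.

For (i), take $s=\varepsilon$ and $\delta=1/\log(1/\varepsilon)$. For (ii), take $s=\delta=\sqrt\varepsilon/5$. □

For comparison, recovery without ambiguity is much better conditioned.

**Proposition 4.1** *Let $\mathcal P_i=\{P_i\}$, let Assumption 4.1 (a) hold, and let $\Delta\le\varepsilon\le1$. Suppose $\Omega$ splits into three events, each of $P_1$-probability at least $\theta>0$. Then $\mathbb H(\mathcal P_1,\mathcal P_2)\le98L^2\varepsilon/\theta$.*

**Proof.** Let $h:=l_2\circ l_1^{-1}$ on $[-1,1]$. If $\|X\|\le1$ and $\mathbb E_{P_1}[X]=0$, then $\rho_1(l_1^{-1}(X))=0$, and so

$$|\mathbb E_{P_2}[h(X)]|\le L\varepsilon.\tag{4.5}$$

Let $p_j$ and $q_j$ be the probabilities of the three events under $P_1$ and $P_2$, numbered so that $q_1\ge1/3$. By (4.5), $|\sum_jq_jh(u_j/p_j)|\le L\varepsilon$ whenever $\sum_ju_j=0$ and $|u_j|\le\theta$. Combine the triples $(u+u',0,-u-u')$, $(u,u',-u-u')$, $(0,u',-u')$ and $(u',0,-u')$ with alternating signs. This gives

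$$|h(z+z')-h(z)-h(z')|\le\eta:=12L\varepsilon\qquad(|z|,|z'|,|z+z'|\le\theta).$$

We now use the standard stability argument for additive functions on an interval; see [13]. Let $a:=h(\theta)/\theta\ge1/L$, $r(z):=h(z)-az$ and $M:=\max_{[0,\theta]}|r|$. Doubling gives $|r|\le(M+\eta)/2$ on $[0,\theta/2]$. Since $r(\theta)=0$, reflection gives $|r|\le(M+3\eta)/2$ on $[\theta/2,\theta]$. Thus $M\le3\eta$, and $|r|\le4\eta$ on $[-\theta,\theta]$. Applying (4.5) to $\theta(X-\mathbb E_{P_1}[X])/2$ for an arbitrary $\|X\|\le1$ yields the bound. □

## 5 Application to standard ambiguity sets

Call $\mathcal P$ *irreducible* if it is not equivalent to any $\mathcal Q^\kappa$ with $\kappa>1$. By Theorem 2.1, two models with irreducible ambiguity sets and the same DRSR have the same kink and equivalent ambiguity sets. We verify irreducibility for the constructions in [10], with $\Omega$ a compact subset of $\mathbb R^k$ carrying its Borel sets.

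**Proposition 5.1** *The following ambiguity sets are irreducible.*

*(i) A moment set with an equality constraint $\mathbb E_P[\Psi]=0$, where $\Psi\in L^\infty$ and $P(\Psi\ne0)>0$ for some member $P$.*

*(ii) The set of mixtures of $P_1,\dots,P_J$, if these are not all finitely supported.*

*(iii) A Kantorovich ball, or a $\phi$-divergence ball with $\phi$ finite and strictly convex on $(0,\infty)$, if the center is finitely supported with at least three atoms and the radius $r>0$ is sufficiently small.*

*In case (iii), Theorem 3.1 applies as well.*

**Proof.** Suppose $\mathcal P\simeq\mathcal Q^\kappa$ with $\kappa>1$.

Part (i). Each $Q\in\mathcal Q$ has $\mathbb E_Q[k_\kappa(\pm\Psi)]\le0$. Adding the two inequalities gives $\mathbb E_Q|\Psi|=0$. Hence $U_{\mathcal P}(|\Psi|)=0$, a contradiction.

Part (ii). By separation, $\mathcal Q^\kappa\subset\mathcal P$. The reweightings of a measure with infinite support span an infinite-dimensional space. So each $Q\in\mathcal Q$ is a mixture of the finitely supported $P_j$. The complement of their supports then has upper probability zero, a contradiction.

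Part (iii). Group the Voronoi cells of the atoms into three nonempty events $A_1,A_2,A_3$, with nominal probability vector $p^0$. Let $\Pi$ be the closure of $\{(P(A_j))_j:P\in\mathcal P\}$. For the divergence ball, Jensen's inequality gives

$$\Pi=\Big\{p:\ \sum_jp_j^0\phi(p_j/p_j^0)\le r\Big\}.$$

For the Kantorovich ball, let $d_{ij}>0$ be the distance from the atoms in $A_i$ to $A_j$. This is the least unit cost of moving mass from $A_i$ to $A_j$. So for small $r$, $\Pi$ is the convex hull of the points $p^0+r(e_j-e_i)/d_{ij}$, $i\ne j$, where $e_j$ are the unit vectors.

In both cases $\Pi$ lies in the open simplex for small $r$. Thus $0<v(A_1)<v(A_1\cup A_2)<1$, which gives two odds.

Let $a>0$ be such that $U_{\mathcal P}(a,0,-1)=0$. We claim that a single point of $\Pi$ attains this value. For the divergence ball this follows from strict convexity. For the Kantorovich ball, a tie requires two of $a/d_{21}$, $1/d_{32}$ and $(a+1)/d_{31}$ to coincide. That happens for only finitely many $a$, and $a$ is strictly decreasing in $r$. So there is no tie for small $r$.

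On the other hand, $U_{\mathcal Q}(\kappa a,0,-1)=0$ by Proposition 2.1 (i). Let $q$ be a limit of probability vectors from $\mathcal Q$ that attains this value. It lies in $\Pi$, so its entries are positive. The normalizations of $(\kappa q_1,q_2,q_3)$ and $(\kappa q_1,\kappa q_2,q_3)$ are then two distinct maximizers in $\Pi$, a contradiction. □

The next two examples show that the exceptional cases of Theorem 3.2 arise from ordinary constructions.

**Example 5.1** Let $\Omega$ be the vertex set of a finite graph with at least one edge, and let $\mathcal P$ consist of the mixtures of the uniform distributions on its edges. Then $\mathcal O=\{1\}$, and $C$ is defined by $x_i+x_j\le0$ for all edges $ij$. Every odd strictly increasing function preserves these inequalities, so $\mathcal P$ is ordinal. Starting from $l_1(z)=e^z-1$, any $C^2$-small perturbation $T$ of the identity on a fixed compact subinterval of $(0,1)$ gives a convex loss function $\hat T\circ l_1$ with the same DRSR.

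**Example 5.2** Let $\Omega=\{1,2,3\}$ and consider the modified $\chi^2$-ball

$$\mathcal P=\Big\{p:\ \sum_{i=1}^33\big(p_i-\tfrac13\big)^2\le r\Big\}.$$

For $r<1/2$ it lies in the open simplex, so Theorem 3.1 identifies the loss function. For $r=1/2$ it is the inscribed disc. Then $\mathcal O=\{2\}$ and

$$C=\{x:\ x_1+x_2+x_3\le0,\ \ x_1x_2+x_2x_3+x_3x_1\ge0\}.$$

A vector with $x_1>0$ belongs to $C$ exactly when $x_2,x_3<0$ and $1/x_1\ge1/|x_2|+1/|x_3|$. Hence $\mathcal P$ is of type $1$.

For $0\le c\le1$, define the normalized loss function

$$l_c(z):=\frac{z}{1-(1+c/2)z}\ \ (z\le0),\qquad l_c(z):=\frac{z}{1-(1-c)z}\ \ (0\le z\le\tfrac13),$$

continued along its tangent beyond $\bar z=1/3$. A loss with $Y_1>0$ is acceptable exactly when $Y_2,Y_3<0$ and

$$\frac1{Y_1}\ge3+\frac1{|Y_2|}+\frac1{|Y_3|}.$$

This condition does not involve $c$. The loss functions $l_c$ therefore give one and the same DRSR at radius $1/2$, and pairwise different ones at every smaller radius.

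Every other type $\gamma>0$ also occurs. Take the ambiguity set whose cone $C$ is the closure of the set where $x_2,x_3<0$ and $x_1\le\big((|x_2|^{-\gamma}+|x_3|^{-\gamma})/2\big)^{-1/\gamma}$. This cone is convex because power means of negative order are concave.
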